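\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title[Lower Bounds for Noise-Free Sampling]{Mixing Time Lower Bounds for Noise-Free Sampling from Non-Gaussian Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The backwards regularized Wasserstein proximal (BRWP) scheme of Tan, Osher and Li is a deterministic sampler. For centered Gaussian targets and initializations, its mixing time is logarithmic in the dimension. We show that this advantage does not extend to non-Gaussian initializations. We study the infinite-particle iteration for the standard Gaussian target on $\R^d$, with a constant step-size $\eta>0$ and a constant regularization $T\le1/2$. We take the worst case over symmetric initial densities whose potential has Hessian between $I/2$ and $2I$. For small $\delta$ and $M=\sqrt d/\delta$, reaching total variation error $\delta$ requires $\Omega(M/\log M)$ iterations, uniformly in $\eta$ and $T$. The unadjusted Langevin algorithm solves the same problem in $O(M\log M)$ iterations. BRWP also requires at least $\frac12\exp(cT^2M)$ iterations, for an absolute constant $c>0$. Both lower bounds hold even if the error is measured against the biased stationary distribution of the scheme. Bounding finitely many higher derivatives of the initial potential still leaves a polynomial dependence on the dimension.
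\end{abstract}
\maketitle

\section{Introduction}
A basic measure of a sampling algorithm is the number of iterations it needs to approximate a density $\pi\propto e^{-V}$ on $\R^d$. Stochastic methods such as the unadjusted Langevin algorithm (ULA) spread their samples by adding noise. Score based methods instead move the samples along the deterministic velocity field $-\nabla V-\nabla\log\rho$, where $\rho$ is their current density. In practice the score $\nabla\log\rho$ has to be regularized.

\citet{tan2023} use for this purpose the regularized Wasserstein proximal of \citet{li2023}. Their BRWP scheme has a step-size $\eta$ and a regularization parameter $T$. For a centered Gaussian target with condition number $\kappa$, and a suitable centered Gaussian initialization, they bound the mixing time to the stationary distribution by $O(\kappa^{3/2}\log(\kappa\sqrt d/\delta))$. They contrast this with bounds for Langevin methods that are polynomial in $d$. The convergence rates for the preconditioned and accelerated variants also assume Gaussian initializations \citep{tan2025,tan2026}. For strongly log-concave targets, \citet{han2024} prove geometric decay of the relative entropy up to a bias, conditionally on uniform regularity bounds for the iterates and with constants that may depend on $d$.

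Since $\eta$ and $T$ may be chosen according to $d$ and $\delta$, one might hope that some tuning extends the logarithmic bound to all well-conditioned initializations. This work shows that the extension fails already for $\pi=\gN(0,I)$. For every $T\in(0,1/2]$, $\eta>0$ and $K\ge1$, we construct an initial density $e^{-U}$ with $\frac12I\preceq\nabla^2U\preceq2I$ whose $K$-th iterate satisfies
\begin{equation}\label{eq:intro}
\TV(\rho_K,\Pi_T)\ \ge\ c\min\left\{1,\ \frac{\sqrt d}{\log(2K)}\left(\frac1K+T^2\right)\right\}.
\end{equation}
Here $\Pi_T$ is the stationary Gaussian of the scheme and $c>0$ is an absolute constant. The term $1/K$ shows that, on this class, no such tuning improves on ULA by more than logarithmic factors. The term $T^2$ shows that at $T=1/3$, the value behind the bound of \citet{tan2023}, the mixing time rises from $O(\log(d/\delta))$ to $\exp(\Omega(\sqrt d/\delta))$.

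Two related obstructions are known. First, a Gaussian kernel barely detects high frequencies. The closest result to ours is due to \citet[Prop.~1]{stephanovitch2026}. They prove a logarithmic lower bound on the convergence rate of a Gaussian-smoothed score flow on the torus, in continuous time, at a fixed bandwidth, and in the worst case over H\"older targets. Such a bound leaves open the remedy of shrinking the bandwidth. Second, \citet{xu2024} show that explicit Euler steps can break down for the unregularized flow, which corresponds to $T=0$. This leaves open the remedy of regularizing. The bound \eqref{eq:intro} is uniform in both parameters, so it also excludes every compromise between the two remedies. We know of no earlier lower bound of this kind for BRWP.

Obtaining this uniformity is the main difficulty. We must cover step-sizes for which the iteration is linearly unstable, and we have no control of the dynamics in the tails. Over short horizons we follow an unstable wave packet, using the standard passage from linear to nonlinear instability \citep{guo1995,grenier2000}. Over long horizons we construct an orbit along which an oscillation of the density stays frozen. Its unstable modes are cancelled by a correction of the initial data, as in the Lyapunov--Perron method.

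\subsection{Definitions}
Throughout, $V(x)=\|x\|^2/2$ and the temperature is one. As in the convergence analysis of \citet{tan2023}, the scheme acts on distributions and the normalizing constants are exact.

\begin{definition}
The \emph{regularized Wasserstein proximal} of a probability measure $\rho$ is
\[
\gK\rho(x)=\int\frac{\exp\big(-\frac12V(x)-\frac{\|x-y\|^2}{4T}\big)}{\int\exp\big(-\frac12V(z)-\frac{\|z-y\|^2}{4T}\big)\,dz}\,\rho(dy).
\]
The \emph{BRWP iterates} $\rho_j$ are the distributions of
\begin{equation}\label{eq:brwp}
X_{j+1}=X_j-\eta\nabla V(X_j)-\eta\nabla\log\gK\rho_j(X_j),\qquad X_0\sim\rho_0.
\end{equation}
\end{definition}

For $T<1$, the Gaussian $\Pi_T=\gN(0,(1-T^2)I)$ is stationary. We always assume $0<T\le1/2$. Larger values already lose more than a quarter of the variance of the target.

\begin{definition}
For an integer $p\ge2$, let $\gC_{d,p}$ be the set of probability densities $e^{-U}$ on $\R^d$ such that $U$ is smooth and even, $\frac12I\preceq\nabla^2U\preceq2I$, and $\|\nabla^iU\|_{\mathrm{op}}\le1$ for $3\le i\le p$. The \emph{worst-case error} and the \emph{mixing time} are
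\[
\gE_{d,p}(K)=\sup_{\rho_0\in\gC_{d,p}}\TV(\rho_K,\Pi_T),\qquad
\tmix(\delta)=\inf\{K\ge0\mid\gE_{d,2}(K)\le\delta\}.
\]
\end{definition}

The letters $c,C$ denote positive absolute constants that may change from line to line. A subscript $p$ or $b$ indicates dependence on that parameter only.

\section{Bounding the Mixing Time}
We first derive the evolution of a perturbation of $\Pi_T$ in one dimension. We then give two constructions, one for short and one for long horizons, and pass to dimension $d$ by taking products.

\subsection{Evolution of a Perturbed Gaussian}
Let $d=1$ and define
\[
\theta=1-T,\quad v=1-\theta^2,\quad s=\frac{2\theta}{2-T},\quad S=\frac{1-T^2}{s},\quad A=\frac\theta v,\quad B=\frac{\theta}{2v(1+T)}.
\]
Then $s\in[2/3,1)$, $S\in(1,9/8]$ and $2B=1/v-1/S$. In all one-dimensional arguments we use the coordinate $x/\sqrt s$, and call it $x$ again. This does not change total variation distances. The stationary distribution becomes $\Pi=\gN(0,S)$.

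In the original coordinate, the denominator in $\gK$ is proportional to $e^{-y^2/(4(1+T))}$. In the new coordinate, $\gK\rho/\pi$ is therefore proportional to
\begin{equation}\label{eq:h}
h(x)=\int\Psi(x,y)\,\rho(dy),\qquad \Psi(x,y)=\sqrt{S/v}\,\exp\Big(Axy-By^2-\frac{\theta^2x^2}{2v}\Big),
\end{equation}
and \eqref{eq:brwp} moves $x$ to $x-\frac\eta s\,h'(x)/h(x)$. This map is unchanged if $\rho$ is multiplied by a constant. Completing the square gives
\begin{equation}\label{eq:Psi}
\Psi(x,y)\,\Pi(dy)=\gN(\theta x,v)(dy),\qquad \sup_y\Psi(x,y)=\sqrt{S/v}\;e^{sx^2/2}.
\end{equation}
For every probability measure $\rho$, the function $h$ is entire and is positive on $\R$. Hence the iteration is always defined.

We write the iterates as $\rho_j\propto(\id+\varphi_j)_\#(f\Pi)$, with a fixed bounded even weight $f>0$ and odd displacements $\varphi_j$. One step sends $\varphi$ to the odd function
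\begin{equation}\label{eq:step}
\varphi^+(x)=\varphi(x)-\frac\eta s\,\frac{h'}{h}\big(x+\varphi(x)\big),\qquad
h(x)=\E\Big[f(Y)\,e^{(Ax-2BY)\varphi(Y)-B\varphi(Y)^2}\Big],
\end{equation}
where $Y\sim\gN(\theta x,v)$. Let $Qg(x)=\E g(Y)$ be the Mehler operator. Since $Q[xg]=\theta xQg+\frac v\theta(Qg)'$, we have
\begin{equation}\label{eq:D}
Ax\,Qg-2B\,Q[xg]=DQg,\qquad D=\frac{sx-\partial_x}{1+T}.
\end{equation}
The linearization of \eqref{eq:step} at $f=1$, $\varphi=0$ is thus $\varphi\mapsto\varphi+\gL\varphi$, where $\gL=-\frac\eta s\,\partial_xDQ$.

Let $H_n$ be the Hermite polynomials, orthonormal for $\gN(0,1)$. They satisfy $QH_n=\theta^nH_n$, $H_n'=\sqrt nH_{n-1}$ and $xH_n=\sqrt{n+1}H_{n+1}+\sqrt nH_{n-1}$. It follows that
\begin{equation}\label{eq:L}
\gL H_n=-\ell_nH_n+\frac{\eta T\theta^{n-1}}{2(1+T)}\sqrt{n(n-1)}\,H_{n-2},\qquad \ell_n=\frac{\eta(n+1)\theta^n}{1+T}.
\end{equation}
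A Gaussian initialization is an affine displacement, so it only involves $\ell_0$ and $\ell_1$. The other modes behave differently. Those with $n\approx1/T$ are unstable if $\eta\gg T$, and those with $n\gg1/T$ hardly move.

The following lemma certifies our initializations.

\begin{lemma}\label{lem:class}
For each $p\ge2$ there is $a_p^*\in(0,1/2)$ with the following property. Let $f=1+\varepsilon\cos kx$ with $k\ge1$ and $0\le\varepsilon k^p\le a_p^*$. Let $\varphi$ be smooth and odd, with $(1+|x|)|\varphi^{(i)}(x)|\le a_p^*$ for $0\le i\le p+1$. Then $\rho\propto(\id+\varphi)_\#(f\Pi)$, written in the original coordinate, lies in $\gC_{1,p}$.
\end{lemma}
\begin{proof}
The map $\id+\varphi$ is an odd diffeomorphism, and up to an additive constant
\[
\log\frac\rho\Pi\big(x+\varphi(x)\big)=\log f-\log(1+\varphi')+\frac{2x\varphi+\varphi^2}{2S}.
\]
By the chain rule, the derivatives of $\log(\rho/\Pi)$ of orders $1$ to $p$ are bounded by $C_pa_p^*$. The potential of $\Pi_T$ has a constant second derivative in $[1,4/3]$, and $s\ge2/3$. It suffices to take $a_p^*$ small.
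\end{proof}

\subsection{Short Horizons}
Within a small multiple of $1/T$ steps, no step-size makes the worst-case error small.

\begin{proposition}\label{prop:short}
There is an absolute constant $c_1\in(0,1)$ with the following property. Let $p\ge2$ and $K\ge p/2$. If $KT\le c_1$ or $\eta>4$, then $\gE_{1,p}(K)\ge c_p>0$.
\end{proposition}
\begin{proof}[Sketch proof]
If $\eta>4$ or $\eta K\le1/6$, a Gaussian initialization suffices. Otherwise $\eta/T$ is large, and a wave packet of wavelength about $\sqrt T$ grows by a factor of order $\eta/T$ per step. At the most unstable wavelength, the first-order distortions of the packet cancel, so it keeps its shape for $c_1/T$ steps. We choose its amplitude to reach a small constant at step $K$. Appendix~\ref{app:short} contains the full proof.
\end{proof}

\subsection{Long Horizons}
Over longer horizons, an oscillation of the density can be kept in place, whether or not the step-size is stable.

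\begin{proposition}\label{prop:long}
For every integer $b\ge1$ there is $C_b$ with the following property. Let $\eta\le4$, $K\ge1$ and $k\ge2$ satisfy
\begin{equation}\label{eq:cond}
\Lambda:=\min\big\{Tk^2,\ T^2k^2+k^2/K\big\}\ \ge\ C_b\log(kK).
\end{equation}
Let $f=1+\varepsilon\cos kx$ with $0\le\varepsilon\le1/2$. Then there is a smooth odd $\varphi_0$, with $(1+|x|)|\varphi_0^{(i)}(x)|\le k^{-b}$ for $0\le i\le b$, whose $K$-th iterate under \eqref{eq:step} satisfies $|\varphi_K(x)|\le k^{-b}$ for $|x|\le k/50$.
\end{proposition}
\begin{proof}[Sketch proof]
The oscillation creates a velocity of size $e^{-cTk^2}$. This may be only polynomially small in $K$, so a Gr\"onwall estimate does not suffice. We instead use a Banach algebra of modulated Hermite polynomials on a slowly shrinking interval. In its norm, the mass that starts outside the interval has a negligible effect, wherever it travels. The linear part of the iteration reduces to a finite bidiagonal system. We solve its stable modes forwards and its unstable modes backwards, losing only polynomial factors, and close the argument with Brouwer's theorem. Appendix~\ref{app:long} contains the full proof.
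\end{proof}

\subsection{Mixing Time: Non-Gaussian Initialization}
We pass to higher dimensions with the following inequality. It is stated in the reference for finite spaces. The general case follows by applying it to the indicator of an optimal event.

\begin{theorem}[{\citealp[Thm.~1]{kontorovich2024}}]\label{thm:tensor}
For any probability measures $\mu,\nu$ on a common space, $\TV(\mu^{\otimes d},\nu^{\otimes d})\ge c\min\{1,\sqrt d\,\TV(\mu,\nu)\}$.
\end{theorem}

\begin{theorem}[Lower bound for all tunings]\label{thm:main}
Let $p\ge2$. For the standard Gaussian target and all $d\ge1$, $T\in(0,1/2]$, $\eta>0$ and $K\ge p/2$, the iteration \eqref{eq:brwp} satisfies
\[
\gE_{d,p}(K)\ \ge\ c_p\min\left\{1,\ \sqrt d\left(\frac{K^{-1}+T^2}{\log(2K)}\right)^{p/2}\right\}.
\]
\end{theorem}
\begin{proof}
If $\rho$ is a product measure, so is $\gK\rho$, and \eqref{eq:brwp} acts on each coordinate separately. Moreover, $\rho_0\in\gC_{1,p}$ implies $\rho_0^{\otimes d}\in\gC_{d,p}$. By Theorem~\ref{thm:tensor}, it suffices to prove
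\begin{equation}\label{eq:1d}
\gE_{1,p}(K)\ge c_p\left(\frac{K^{-1}+T^2}{\log(2K)}\right)^{p/2}.
\end{equation}
Proposition~\ref{prop:short} gives this unless $\eta\le4$ and $KT>c_1$, which we now assume. For a large constant $C_0$ depending only on $p$, set
\[
k^2=C_0\min\{K,T^{-2}\}\log(2K),\qquad \varepsilon=a_p^*k^{-p},\qquad b=p+2.
\]
Then $\Lambda\ge c_1C_0\log(2K)$, whereas $\log(kK)\le\frac12\log C_0+2\log(2K)$. Hence \eqref{eq:cond} holds. Take $\varphi_0$ from Proposition~\ref{prop:long}. By Lemma~\ref{lem:class}, $\rho_0\propto(\id+\varphi_0)_\#(f\Pi)$ lies in $\gC_{1,p}$.

We test against $\cos kx$. We have $\Pi(|x|>k/50)\le2e^{-ck^2}$ and $\int\cos(mkx)\,d\Pi=e^{-Sm^2k^2/2}$. Therefore
\[
\int\cos kx\,d\rho_K-\int\cos kx\,d\Pi=\frac\varepsilon2+O\big(k^{1-b}+e^{-ck^2}\big).
\]
For large $C_0$ this yields $\TV(\rho_K,\Pi)\ge\varepsilon/5$, which proves \eqref{eq:1d}.
\end{proof}

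\begin{corollary}\label{cor:mix}
There are absolute constants $c>0$ and $\delta_0\in(0,1/2)$ such that, for all $d\ge1$, $\delta\in(0,\delta_0]$, $T\in(0,1/2]$ and $\eta>0$,
\[
\tmix(\delta)\ \ge\ \max\left\{\frac{cM}{\log M},\ \frac12e^{cT^2M}\right\},\qquad M=\frac{\sqrt d}{\delta}.
\]
The same holds if $\Pi_T$ is replaced by the target $\pi$ in the definition of the mixing time.
\end{corollary}
\begin{proof}
Suppose that $\gE_{d,2}(K)\le\delta$. The initialization $\gN(0,2I)$ rules out $K=0$ when $\delta_0$ is small. Theorem~\ref{thm:main} then gives $K\log(2K)\ge cM$ and $\log(2K)\ge cT^2M$, which imply the bound. For the last claim, note that $\Pi_T$ is a fixed point lying in $\gC_{d,2}$. The triangle inequality thus gives $\sup_{\rho_0}\TV(\rho_K,\pi)\ge\frac12\gE_{d,2}(K)$.
\end{proof}

\begin{remark}
For general $p$, an error $\delta<c_p$ at a step $K\ge p/2$ forces $K\log(2K)\ge(c_pM)^{2/p}$. No finite amount of smoothness therefore restores a logarithmic dependence on $d$. These are worst-case statements, and the hard initialization depends on $T$, $\eta$ and $K$. They are consistent with the results of \citet{tan2023} for Gaussian initializations.
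\end{remark}

For comparison, we run ULA, $X_{j+1}=(1-\eta)X_j+\sqrt{2\eta}\,Z_j$ with independent standard Gaussians $Z_j$, on the same problem. Its stationary distribution is $\pi_\eta=\gN(0,(1-\eta/2)^{-1}I)$; see for example \citet{wibisono2018}. The following estimate is a routine calculation.

\begin{proposition}\label{prop:ula}
Let $X_0\sim\rho_0\in\gC_{d,2}$, $\eta\le1/2$ and $a=(1-\eta)^K\le1/2$. Then ULA satisfies $\TV(\mathrm{Law}(X_K),\pi_\eta)\le a\sqrt d$ and $\TV(\pi_\eta,\pi)\le\eta\sqrt d$. In particular, for $\delta\le1$ and $\eta=1/(2M)$, it is within $\delta$ of $\pi$ after $\lceil2M\log(2M)\rceil$ steps.
\end{proposition}
\begin{proof}
Given $X_0$, the iterate $X_K$ is Gaussian with mean $aX_0$ and covariance $(1-a^2)(1-\eta/2)^{-1}I$. Also $\E\|X_0\|^2\le2\E[X_0\cdot\nabla U(X_0)]=2d$. By convexity,
\[
\mathrm{KL}(\mathrm{Law}(X_K)\,\|\,\pi_\eta)\le a^2d+\tfrac d2\big(-a^2-\log(1-a^2)\big)\le2a^2d.
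\]
The Gaussian formula also gives $\mathrm{KL}(\pi_\eta\|\pi)\le d\eta^2/4$. Pinsker's inequality finishes the proof.
\end{proof}

Thus BRWP can save at most a factor $O(\log^2M)$ over ULA on this problem. If the parameters are fixed and each method is compared with its own stationary distribution, then ULA needs $O(\log M)$ steps and BRWP needs $e^{\Omega(M)}$.

\section{Conclusion}
For the standard Gaussian target, the logarithmic mixing time of the infinite-particle BRWP scheme depends on the choice of initialization. Over well-conditioned log-concave initializations, every constant choice of $\eta>0$ and $T\le1/2$ needs at least $\sqrt d/\delta$ iterations, up to a logarithmic factor. Three questions remain.

\textbf{Upper bounds.} ULA attains our uniform lower bound up to logarithms. We have not shown that any tuning of BRWP does.

\textbf{Dependence on $T$.} For $\eta\le T$, the multipliers in \eqref{eq:L} suggest that $T^2$ can be replaced by $T$ in Theorem~\ref{thm:main}. In our approach this would require some control of the tails.

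\textbf{Varying parameters.} Our results do not cover schedules. By \eqref{eq:L}, a step with $\eta=T$ damps the modes $n\approx1/T$ by a constant factor. Cycling through several scales, as in multigrid methods, might therefore avoid the obstruction.

\appendix
\section{Proof of the short horizon bound}\label{app:short}
This appendix proves Proposition~\ref{prop:short}.

\textbf{Very large and very small steps.} Take $f=1$ and $\varphi(x)=(r-1)x$, so that $\rho=\gN(0,r^2S)$. For $r\in[0.9,1.1]$, this distribution lies in $\gC_{1,p}$ in the original coordinate. Evaluating \eqref{eq:step} recovers the Gaussian recursion of \citet{tan2023}:
\[
r^+-1=(r-1)\Big(1-\eta\,\frac{r(r+1)}{r^2+2T/\theta}\Big).
\]
The fraction lies in $[1/2,3]$ for $r\in[0.9,1.1]$. If $\eta>4$, the image of this interval therefore contains the interval itself. Choosing preimages $K$ times gives $r_0\in[0.9,1.1]$ with $r_K=1.1$. If $\eta K\le1/6$, then $r_0=1.1$ gives $r_K\ge1+0.1(1-3\eta)^K\ge1.05$. In both cases $\TV(\rho_K,\Pi)\ge c$.

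It remains to treat $\eta>1/(6K)$ and $KT\le c_1$. We keep $f=1$ and set
\begin{equation}\label{eq:lambda}
\tau=\sqrt{v/2},\qquad \lambda=\frac{\eta}{e\,s(1+T)\tau^2}\ \ge\ \frac1{25K\tau^2}\ \ge\ \frac1{25c_1}.
\end{equation}
Here $\tau^2=T(1-T/2)$, so $\lambda$ is comparable to $\eta/T$. Taking $c_1$ small makes $\tau$ small and $\lambda$ large. Below, $\xi$ is a standard Gaussian variable.

\textbf{The linear evolution of a wave packet.}

\begin{lemma}\label{lem:packet}
For $j\le K$, we have $(I+\gL)^j[e^{ix/\tau}e^{-x^2}]=(1-\lambda)^je^{ix/\tau}G_j(x)$, where $|G_j(x)-e^{-x^2}|\le Cc_1e^{-x^2/2}$ on $\R$.
\end{lemma}
\begin{proof}
For $u\in[0,1/2]$ and entire $G$, let
\[
w_u(z)=\exp(-\operatorname{Re}(z^2)+u|z|^2),\qquad \|G\|_u=\sup_{z\in\mathbb C}|G(z)|/w_u(z).
\]
Suppose that $\|G\|_u\le1$. Shifting the contour in the Gaussian integral gives $Q[e^{ix/\tau}G]=e^{-1}e^{ix/\tau}G^\sharp$, where
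\[
G^\sharp(z)=e^{-iTz/\tau}\,\E\,G\big(\theta z+2i\tau+\sqrt2\tau\xi\big).
\]
Since $\gL=\frac{\eta}{s(1+T)}\partial_x(\partial_x-sx)Q$, we obtain $\gL[e^{ix/\tau}G]=-\lambda e^{ix/\tau}(G+\gR G)$, where $\gR$ is defined by
\begin{equation}\label{eq:R}
G+\gR G=(1-i\tau\partial_z)(1-i\tau\partial_z+i\tau sz)\,G^\sharp.
\end{equation}

We have $w_u(z+\zeta)\le w_u(z)e^{3|z||\zeta|+2|\zeta|^2}$. Cauchy's estimate on discs of radius $(1+|z|)^{-1}$ then gives $|G^{(m)}(z)|\le C(1+|z|)^mw_u(z)$ for $m\le2$. Write $O(\Xi)$ for an entire function bounded by $C\tau^2(1+|z|)^2e^{C\tau^2|z|^2}w_u(z)$. The operators $\tau\partial_z$ and $\tau z$ preserve this class, after increasing $C$.

Apply Taylor's formula with second-order remainder to $G$ at $z$, with increment $\zeta=-Tz+2i\tau+\sqrt2\tau\xi$. Using $\E\xi=0$, $T/\tau=\tau+O(\tau^3)$ and $\tau|z|\le1+\tau^2|z|^2$, we find
\[
G^\sharp=G+i\tau(2G'-zG)+O(\Xi).
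\]
Substituting in \eqref{eq:R}, the terms in $G'$ cancel and leave $\gR G=i\tau(s-1)zG+O(\Xi)$. As $s-1=O(\tau^2)$, this is $O(\Xi)$. Consequently
\[
\|\gR G\|_{u+\gamma}\le C\tau^2\gamma^{-1}\|G\|_u\qquad\text{if } 2C\tau^2\le\gamma\le\tfrac12-u.
\]

Let $G_0(z)=e^{-z^2}$, so that $\|G_0\|_0=1$. For $1\le m\le K$ we may use this estimate $m$ times with $\gamma=1/(2m)$, because $K\tau^2\le c_1$. It gives $\|\gR^mG_0\|_{1/2}\le(C\tau^2m)^m$. Finally $G_j=(I+\frac\lambda{\lambda-1}\gR)^jG_0$ and $\binom jm\le(eK/m)^m$. Hence $\|G_j-G_0\|_{1/2}\le\sum_{m\ge1}(CK\tau^2)^m\le Cc_1$.
\end{proof}

\textbf{The nonlinear remainder.} For a real function $\varphi$, let $[\varphi]_\alpha=\tau^{-1}\sup_x|\varphi(x)|e^{\alpha x^2}$.

\begin{lemma}\label{lem:quad}
Let $\alpha\in[1/4,1/2]$ and $\alpha'=\alpha-CT$. Then $[\gL\varphi]_{\alpha'}\le C\lambda[\varphi]_\alpha$. If moreover $[\varphi]_\alpha\le c$, then $[\varphi^+-\varphi-\gL\varphi]_{\alpha'}\le C\lambda[\varphi]_\alpha^2$.
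\end{lemma}
\begin{proof}
Put $Y=\theta x+\sqrt v\xi$. Differentiate \eqref{eq:h}, and use $A/s=1/(2T)$ and $Ax-2BY=Y/S-\xi/\sqrt v$. This turns \eqref{eq:step} into
\[
\varphi^+(x)-\varphi(x)=\frac\eta{2T}\left(\theta\varphi(x)-\frac{\E[(\sqrt v\xi+\varphi(Y))e^{J_1+J_2}]}{\E\,e^{J_1+J_2}}\right),
\]
where
\[
J_1=\Big(\frac YS-\frac\xi{\sqrt v}\Big)\varphi(Y)+A\sqrt v\,\xi\,\varphi(x),\qquad J_2=A\varphi(x)\varphi(Y)-B\varphi(Y)^2.
\]
Let $\beta=[\varphi]_\alpha\le c$ and $w=(1+\tau|Y|)e^{-\alpha Y^2}+e^{-\alpha x^2}$, so that $w\le C$. Then
\[
|J_1|\le C\beta(1+|\xi|)w,\qquad |J_2|\le C\beta^2w,\qquad |\varphi(Y)|\le\tau\beta w.
\]
We have $1+\tau|Y|\le2e^{\tau^2Y^2}$, and $\E e^{-tY^2}\le\exp(-t\theta^2x^2/(1+2tv))$ for $t>0$. The Cauchy--Schwarz inequality therefore gives $\E[(1+|\xi|)^3e^{C|\xi|}w]\le Ce^{-\alpha'x^2}$.

It follows that the denominator is $1+O(\beta e^{-\alpha'x^2})$. The numerator is $\E[\sqrt v\xi J_1+\varphi(Y)]+O(\tau\beta^2e^{-\alpha'x^2})$, and its first term is $O(\tau\beta e^{-\alpha'x^2})$. The terms of $\varphi^+-\varphi$ that are linear in $\varphi$ sum to
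\[
-\frac\eta{2T}\,\E\big[\big(1+\sqrt v\xi\,(Ax-2BY)\big)\varphi(Y)\big]=-\frac\eta s\,\partial_x\E[(Ax-2BY)\varphi(Y)]=\gL\varphi.
\]
Both claims follow, the first for all $\varphi$ by homogeneity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
Let $a>0$ be small, depending only on $p$. Set
\[
a_j=a(1-\lambda)^{j-K},\qquad u_j=a_j\tau\operatorname{Im}(e^{ix/\tau}G_j),\qquad \varphi_0=u_0=a_0\tau\sin(x/\tau)e^{-x^2}.
\]
By \eqref{eq:lambda} and $K\ge p/2$,
\[
(\lambda-1)^K\ge2^{K-p/2}(\lambda/2)^{p/2}\ge2^{K-p/2}(50K)^{-p/2}\tau^{-p}\ge c_p\tau^{-p}.
\]
Thus $(1+|x|)|\varphi_0^{(i)}|\le C_p|a_0|\tau^{-p}\le C_pa$ for $i\le p+1$. By Lemma~\ref{lem:class}, the initialization lies in $\gC_{1,p}$.

Lemma~\ref{lem:packet} gives $u_{j+1}=u_j+\gL u_j$ and $[u_j]_{1/2}\le2|a_j|$. Let $\alpha_j=1/2-CjT$, with $C$ from Lemma~\ref{lem:quad}. For small $c_1$ we have $\alpha_j\ge1/4$ for $j\le K$. We claim that $[\varphi_j-u_j]_{\alpha_j}\le a_j^2$. This holds for $j=0$. If it holds for some $j<K$, then $[\varphi_j]_{\alpha_j}\le3|a_j|\le3a$, and Lemma~\ref{lem:quad} gives
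\[
[\varphi_{j+1}-u_{j+1}]_{\alpha_{j+1}}\le C\lambda a_j^2\le(\lambda-1)^2a_j^2=a_{j+1}^2.
\]
This proves the claim. In particular, $\varphi_K(x)/\tau=a\sin(x/\tau)e^{-x^2}+O(ac_1+a^2)$ uniformly in $x$. Testing against $\cos(x/\tau)$,
\[
\int\cos(x/\tau)\,d(\Pi-\rho_K)=a\int\sin^2(x/\tau)e^{-x^2}d\Pi+O(ac_1+a^2).
\]
The integral on the right equals $\frac12(1+2S)^{-1/2}\big(1-e^{-2S/((1+2S)\tau^2)}\big)$, which exceeds $1/4$ for small $\tau$. For small $a$ and $c_1$, we conclude that $\TV(\rho_K,\Pi)\ge a/10$.
\end{proof}

\section{Proof of the long horizon bound}\label{app:long}
This appendix proves Proposition~\ref{prop:long}. We take $C_b$ large, so that \eqref{eq:cond} forces $k$ to be large and $A,B,T^{-1}\le k^2$. We write $X\lesssim X'$ if $X\le(kK)^CX'$ with an absolute constant $C$. We set $\mu=e^{-c_2\Lambda}$ for a sufficiently small absolute constant $c_2$. By increasing $C_b$, we can make $\mu$ smaller than any given power of $1/(kK)$.

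\textbf{Normalized Hermite polynomials.} We use three classical facts. The zeros of $H_n$ lie in $[-2\sqrt n,2\sqrt n]$. The product $H_nH_l$ is a nonnegative combination of $H_0,\dots,H_{n+l}$. Finally, $|H_n(x)|\le e^{x^2/4}$ on $\R$ \citep{indritz1961}.

Let $L=k/10$, $N=\lfloor L^2/32\rfloor$ and $W_n=H_n(L)$. For $n<2N$ we have $\sqrt{n+1}\le L/4$, so induction with the three-term recurrence gives
\begin{equation}\label{eq:W}
3\le\frac{3L}{4\sqrt{n+1}}\le\frac{W_{n+1}}{W_n}\le\frac L{\sqrt{n+1}}.
\end{equation}
Put $P_n=H_n/W_n$ for $n\le2N$. Then $|P_n|\le1$ on $[-L,L]$. Indeed, $|H_n|\le e^n\le W_n$ on $[-2\sqrt n,2\sqrt n]$, and $|H_n|$ is nondecreasing in $|x|$ outside this interval. For $n\le N$ and $|x|\ge L$, factoring $P_n$ gives $|P_n(x)|\le e^{2n(|x|-L)/L}\le e^{(x^2-L^2)/8}$. Hence
\begin{equation}\label{eq:tail}
|P_n(x)|\le e^{(x^2-R^2)/8}\qquad\text{for } n\le N,\ 0\le R\le L,\ |x|\ge R.
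\end{equation}

Let $\gP$ be the space of polynomials $y=\sum_{n\le N}y_nP_n$, and let $|y|_1,|y|_2$ be the $\ell^1$ and $\ell^2$ norms of the coefficients. Let $\gP_{\mathrm o}$ consist of its real odd elements. From $H_n'=\sqrt nH_{n-1}$ we get $|y'|_1\le L|y|_1$, and so
\begin{equation}\label{eq:shift}
|y(\cdot+z)|_1\le e^{L|z|}|y|_1\qquad\text{for } z\in\mathbb C.
\end{equation}

\textbf{A Banach algebra.} For $R>0$ with $R^2\in[2N,4N]$, let $I_R=[-R,R]$ and $\omega_R(x)=e^{(x^2-R^2)/4}$. For continuous $g:I_R\to\mathbb C$, define
\[
\|g\|_R=\inf\Big\{\sum|c_{m,n}|+\sup_{I_R}\frac{|r|}{\omega_R}\ \Big|\ g=\sum_{m\in\mathbb Z,\ 0\le n\le N}c_{m,n}e^{imkx}P_n+r\Big\},
\]
where the sums are finite. Since $\|g\|_\infty\le\|g\|_R\le e^{R^2/4}\|g\|_\infty$, this is a complete norm. It is invariant under reflection and complex conjugation, and does not increase under restriction to a smaller radius. We have $\|x\|_R\le L$, $\|f\|_R\le2$, and $\|y\|_R\le|y|_1$ for $y\in\gP$.

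The norm is submultiplicative. Evaluating at $L$ shows that, for $n,l\le N$, the product $P_nP_l$ is a convex combination of $P_0,\dots,P_{2N}$. This is the normalization used for polynomial hypergroups \citep{lasser1983}. For $N<n\le2N$ we have $|P_n|\le3^{-N}e^{x^2/4}\le\omega_R$, so these terms can be placed in $r$. Products involving a remainder can also be placed in $r$, as $|P_n|\le1$ and $\omega_R\le1$ on $I_R$.

For an entire function $g$, we write $g=O_R(t)$ if $\|g(\cdot+z)\|_R\lesssim t$ for all complex $|z|\le(kK)^{-C}$. In that case $xg=O_R(t)$. By Cauchy's estimate we also have $g'=O_R(t)$ and $\|g^{(i)}\|_R\le i!\,(kK)^{C(i+1)}t$ for all $i\ge0$.

\textbf{Smoothing.} Let $Q_Rg=Q[\mathbf 1_{I_R}g]$. Up to a negligible error, this operator only detects polynomials.

\begin{lemma}\label{lem:smooth}
Uniformly over $n\le N$, integers $m\ne0$ and functions $|r|\le\omega_R$,
\[
Q_RP_n=QP_n+O_R(\mu),\qquad Q_R[e^{imkx}P_n]=O_R(\mu),\qquad Q_Rr=O_R(\mu).
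\]
Consequently, for every continuous $g$ there is $\hat g\in\gP$ with $|\hat g|_1\le2\|g\|_R$ and $Q_Rg=Q\hat g+O_R(\mu\|g\|_R)$. In particular, $Q_Rg=O_R(\|g\|_R)$.
\end{lemma}
\begin{proof}
Let $|z|\le k^{-3}$. We first show that, for $g\in L^2(\gN(0,1))$,
\begin{equation}\label{eq:small}
\int|g|e^{-x^2/4}dx\lesssim e^{-R^2/4}\quad\Longrightarrow\quad Qg=O_R(\mu).
\end{equation}
The Hermite coefficients $g_n$ of such a function satisfy $|g_n|\lesssim e^{-R^2/4}$. The series $Qg=\sum_n\theta^ng_nH_n$ converges locally uniformly on $\mathbb C$. Taylor's formula gives
\[
\theta^n\|H_n(\cdot+z)\|_R\le\theta^ne^{|z|\sqrt n}\max_{l\le n}\|H_l\|_R\le e^{-Tn/2}\max_{l\le n}\|H_l\|_R.
\]
We always have $\|H_l\|_R\le e^{R^2/4}$. Let $n_1=\lfloor ck^2\rfloor$ with $c$ small. For $l\le n_1$, \eqref{eq:W} gives the better bound
\[
\|H_l\|_R\le W_{n_1}\le(eL^2/n_1)^{n_1/2}\le e^{N/4}\le e^{R^2/4-N/4}.
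\]
Summing over $n$, we get $\|Qg(\cdot+z)\|_R\lesssim e^{-N/4}+e^{-Tn_1/2}\lesssim\mu$. This proves \eqref{eq:small}.

The hypothesis of \eqref{eq:small} holds for $\mathbf 1_{I_R}r$. By \eqref{eq:tail}, it also holds for $\mathbf 1_{\R\setminus I_R}e^{imkx}P_n$ with any $m\in\mathbb Z$. It remains to bound $Q[e^{i\zeta x}P_n]$ for $\zeta=mk\ne0$. Shifting the contour gives
\[
Q[e^{i\zeta x}P_n](x)=e^{-v\zeta^2/2}\,e^{i\zeta x}\,e^{-iT\zeta x}\,\theta^nP_n(x+i\zeta v/\theta).
\]
By submultiplicativity and \eqref{eq:shift}, the norm of its translate by $z$ is at most
\[
\exp\Big(-\frac{v\zeta^2}2+|\zeta||z|+T|\zeta|L+L|z|+\frac{L|\zeta|v}\theta\Big)\le\exp\Big(1-\frac34T\zeta^2+\frac12T|\zeta|k\Big)\le e^{1-Tk^2/4}.
\]
Here we used $v\ge3T/2$, $v/\theta\le3T$ and $|z|\le Tk/10$. This proves the three estimates. For the last claims, let $\hat g$ be the $m=0$ part of a nearly optimal representation of $g$, and use \eqref{eq:shift}.
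\end{proof}

\textbf{The polynomial modes.} By \eqref{eq:L} and \eqref{eq:W}, $\gL$ acts on the coefficients of $y\in\gP$ by
\begin{equation}\label{eq:matrix}
(\gL y)_n=-\ell_ny_n+\ell_n\sigma_ny_{n+2},\qquad \sigma_n=\frac{T\theta}2\sqrt{\frac{n+2}{n+1}}\,\frac{W_n}{W_{n+2}}\le\frac{T(n+2)}{L^2}\le\frac1{32},
\end{equation}
where $y_n=0$ for $n>N$. In particular, $\gL$ preserves $\gP_{\mathrm o}$ and $|\gL y|_1\lesssim|y|_1$. Although $I+\gL$ may be unstable, a suitable initial value keeps a forced solution small.

\begin{lemma}\label{lem:control}
There is a linear map $(q_0,\dots,q_{K-1})\mapsto y_0$ from $\gP_{\mathrm o}^K$ to $\gP_{\mathrm o}$ such that the solution of $y_{j+1}=y_j+\gL y_j+q_j$ satisfies $\max_{j\le K}|y_j|_1\lesssim\max_{j<K}|q_j|_1$.
\end{lemma}
\begin{proof}
The $n$-th coefficient obeys
\[
y_{j+1,n}=(1-\ell_n)y_{j,n}+\ell_n\sigma_ny_{j,n+2}+q_{j,n}.
\]
We solve these equations in decreasing order of $n$. We impose $y_{0,n}=0$ if $\ell_n\le2$, and $y_{K,n}=0$ if $\ell_n>2$. The solution is linear in the forcing and is odd. Summing the geometric series, $Y_n=\max_j|y_{j,n}|$ satisfies
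\[
Y_n\le K\max_j|q_j|_1+t_nY_{n+2},\qquad t_n=\ell_n\sigma_n\min\Big\{K,\ \frac1{\big|1-|1-\ell_n|\big|}\Big\}.
\]
Call $n\le N$ \emph{resonant} if $t_n>1$. We show that there are at most three resonant indices, and that each has $t_n\le K$. This gives $Y_n\le(N+1)K^4\max_j|q_j|_1$, which proves the lemma.

If $\ell_n\le1$, then $t_n\le\sigma_n<1$. A resonant index therefore has $\ell_n>1$ and $|\ell_n-2|<\ell_n\sigma_n$. This implies $\ell_n<3$ and $t_n\le3K\sigma_n\le K$. Since $\eta\le4$, the inequality $\ell_n>1$ also gives $Tn\le\log(4N+4)\le2\log k$. By \eqref{eq:matrix}, $\sigma_n\le\bar\sigma:=300k^{-2}\log k$. So every resonant index satisfies
\[
3K\bar\sigma>1\qquad\text{and}\qquad|\ell_n-2|<3\bar\sigma.
\]

By \eqref{eq:cond}, either $k^2/K$ or $T^2k^2$ is at least $\frac12C_b\log k$. In the first case $3K\bar\sigma\le1$, and no index is resonant. In the second case $6\bar\sigma\le T^2/10$. Consider the set $\mathcal S=\{n\ge0\mid|\ell_n-2|<3\bar\sigma\}$. The quantity
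\[
\frac{\ell_{n+1}}{\ell_n}-1=\frac\theta{n+1}-T
\]
decreases with $n$. Hence $(\ell_n)$ is unimodal, and $\mathcal S$ is a union of at most two intervals of integers. If $n$ and $n+1$ both lie in $\mathcal S$, then $|\theta/(n+1)-T|\le T^2/10$. This confines $n$ to an interval of length less than one. So $\mathcal S$ contains at most one consecutive pair, and has at most three elements.
\end{proof}

\textbf{One nonlinear step.} Define shrinking radii by $R_j^2=4N-2Nj/K$ for $0\le j\le K$. Then $R_0+1\le L$ and $R_K\ge k/50$. The next lemma assumes no bound on $\varphi$ outside $I_{R_j}$.

\begin{lemma}\label{lem:step}
Let $j<K$, $R=R_j$ and $R'=R_{j+1}$. Let $\varphi:\R\to\R$ be continuous and odd, and let $y\in\gP_{\mathrm o}$. Suppose that $|y|_1\le\beta$ and $\|\varphi-y\|_R\le\beta$, where $\beta\le(kK)^{-C}$ for a sufficiently large absolute $C$. Then there is $q\in\gP_{\mathrm o}$ with
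\[
|q|_1\lesssim\|\varphi-y\|_R,\qquad \|\varphi^+-\varphi-\gL y-q\|_{R'}\lesssim\beta^2+\mu.
\]
\end{lemma}
\begin{proof}
Split the expectation in \eqref{eq:step} as $h=h_{\mathrm{in}}+h_{\mathrm{out}}$, according to whether $Y\in I_R$.

The measure $f\Pi$ gives mass at most $3e^{-R^2/(2S)}$ to the complement of $I_R$. Let $|x|\le R'$ and $|z|\le k^{-3}$. For real $u$,
\[
|\Psi(x+z,u)|=\Psi(x+\operatorname{Re}z,u)\,e^{\theta^2(\operatorname{Im}z)^2/(2v)}\lesssim e^{sx^2/2}
\]
by \eqref{eq:Psi}. Using $1/S=s+T^2/S$ and $s/2\ge1/4$, we obtain
\[
|h_{\mathrm{out}}(x+z)|\lesssim\exp\Big(\frac s2(x^2-R'^2)-\frac s2(R^2-R'^2)-\frac{T^2R^2}{2S}\Big)\le\omega_{R'}(x)\,e^{-sN/K-T^2N/S}.
\]
Thus $h_{\mathrm{out}}=O_{R'}(\mu)$.

For the inner part, expanding the exponential gives
\[
h_{\mathrm{in}}=\sum_{l\ge0}\frac{(Ax)^l}{l!}\,Q_R\big[f\varphi^le^{-2Bx\varphi-B\varphi^2}\big].
\]
We have $\|\varphi\|_R\le2\beta$. Submultiplicativity, the last claim of Lemma~\ref{lem:smooth} and \eqref{eq:D} therefore give
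\[
h_{\mathrm{in}}=Q_Rf+DQ_R[f\varphi]+O_R(\beta^2).
\]
Now $f\varphi=y+\varepsilon y\cos kx+g$, where $g=f(\varphi-y)$. By Lemma~\ref{lem:smooth}, $Q_Rf=1+O_R(\mu)$ and $Q_R[f\varphi]=Q(y+\hat g)+O_R(\mu)$, with $|\hat g|_1\le4\|\varphi-y\|_R$. Altogether,
\[
h=1+DQ(y+\hat g)+O_{R'}(\beta^2+\mu),\qquad DQ(y+\hat g)=O_{R'}(\beta).
\]
Expand $h(x+\varphi)$ and $h'(x+\varphi)$ in powers of $\varphi$. By the Cauchy bounds on the derivatives, these series converge in the algebra, and
\[
\|h(x+\varphi)-1\|_{R'}\lesssim\beta+\mu,\qquad \|h'(x+\varphi)-\partial_xDQ(y+\hat g)\|_{R'}\lesssim\beta^2+\mu.
\]
Inverting $h(x+\varphi)$ by a Neumann series in \eqref{eq:step} yields $\|\varphi^+-\varphi-\gL y-\gL\hat g\|_{R'}\lesssim\beta^2+\mu$. The function $\varphi^+-\varphi-\gL y$ is real and odd, so we may take $q$ to be the real odd part of $\gL\hat g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
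Let $\Gamma=(kK)^C\ge1$ bound the implied factors in Lemmas~\ref{lem:control} and~\ref{lem:step}. Set
\[
\nu=4\Gamma\mu,\qquad \nu'=\Gamma K\nu,\qquad \beta=\Gamma\nu'.
\]
For large $C_b$, we have $\beta^2\le\mu$, and $\beta$ is smaller than any given power of $1/(kK)$. Let $\chi$ be a smooth even cutoff that equals one on $I_{R_0}$, vanishes for $|x|\ge R_0+1$, and has derivatives bounded independently of $k$.

We define a map of the ball $\mathcal B=\{y_0\in\gP_{\mathrm o}\mid|y_0|_1\le\beta\}$ into itself. Given $y_0\in\mathcal B$, run the exact iteration \eqref{eq:step} from $\varphi_0=\chi y_0$. For $j=0,\dots,K-1$ in turn, put $F_j=\varphi_{j+1}-\varphi_j-\gL y_j$ and define
\begin{equation}\label{eq:qj}
q_j=\operatorname*{arg\,min}_{q\in\gP_{\mathrm o},\ |q|_1\le\nu'}\Big\{\|F_j-q\|_{R_{j+1}}+\frac\nu2\,\frac{|q|_2^2}{\nu'^2}\Big\},\qquad y_{j+1}=y_j+\gL y_j+q_j.
\end{equation}
The objective is strictly convex and the constraint set is compact and convex. The minimizer is therefore unique, and depends continuously on $F_j$.

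The kernels $\Psi$ and $\partial_x\Psi$ are bounded in their second argument, locally uniformly in the first. By dominated convergence and induction, each $\varphi_j$ depends continuously on $y_0$ for locally uniform convergence. Hence each $q_j$ is continuous in $y_0$. Send $y_0$ to the initial value that Lemma~\ref{lem:control} assigns to $(q_0,\dots,q_{K-1})$. This value has norm at most $\Gamma\nu'=\beta$. By Brouwer's theorem, the map has a fixed point in $\mathcal B$.

At the fixed point, the sequence $(y_j)$ in \eqref{eq:qj} is the solution provided by Lemma~\ref{lem:control}. Thus $|y_j|_1\le\beta$ for all $j\le K$. We claim that
\[
\|\varphi_j-y_j\|_{R_j}\le j\nu.
\]
This holds for $j=0$. Suppose it holds for some $j<K$. Since $K\nu\le\beta$, Lemma~\ref{lem:step} provides $q\in\gP_{\mathrm o}$ with $|q|_1\le\Gamma K\nu=\nu'$ and $\|F_j-q\|_{R_{j+1}}\le\Gamma(\beta^2+\mu)\le\nu/2$. This $q$ is feasible in \eqref{eq:qj}, with objective at most $\nu$. So $\|F_j-q_j\|_{R_{j+1}}\le\nu$. The identity
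\[
\varphi_{j+1}-y_{j+1}=(\varphi_j-y_j)+(F_j-q_j)
\]
completes the induction.

It follows that $|\varphi_K|\le\beta+K\nu\le2\beta$ on $I_{R_K}$, which contains $[-k/50,k/50]$. Also $|y_0^{(i)}|\le L^i\beta$ on $[-L,L]$, which contains the support of $\chi$. Hence $(1+|x|)|\varphi_0^{(i)}|$ is at most a constant depending on $b$ times $k^{b+1}\beta$, for $i\le b$. For large $C_b$, both bounds are at most $k^{-b}$.
\end{proof}

\end{document}
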